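\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\title{Computing committors from equilibrium data:\\ sample-size thresholds for a single saddle at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mahalanobis diffusion map of Evans, Cameron and Tiwary computes the committor and the transition rate from the diffusion matrix and samples of the invariant density. It needs samples in the transition region, and collecting them costs the Arrhenius factor $e^{\beta\Delta}$. We determine how much of this cost any algorithm with the same input can avoid as $\beta\to\infty$. We consider free energies on a flat torus that lie in a known smoothness class near a reference landscape, with one nondegenerate saddle between the two states. Suppose that the $k$th derivatives of the unknown part are bounded by a fixed multiple of $m_k$, where $km_{k-1}/m_k$ decreases to zero. Then the optimal exponent is the least free energy, measured from the global minimum, within distance $\frac2\pi\sum_{\log\beta<k\le\beta}m_{k-1}/m_k$ of the saddle. Hence the full Arrhenius exponent is necessary even in some quasianalytic classes, and every intermediate exponent occurs. With $s\ge3$ bounded derivatives, the threshold for the rate is $\exp(\beta\Delta-(\kappa+o(1))\beta^{1-2/s})$ with an explicit $\kappa$, and the committor needs fewer samples. For analytic perturbations of a landscape with a unique nondegenerate global minimum, the threshold is $\exp((c+o(1))\log^2\beta)$ with an explicit $c$. The lower bounds also hold for stationary trajectories. The upper bounds use independent samples and an estimator that is not claimed to be efficient.
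\end{abstract}

\section{Introduction}
\subsection{Motivation}
A rare transition of a molecular system is commonly described in a few collective variables. The reduced dynamics is specified by a free energy $F$ and a diffusion matrix $M$. Transition path theory \cite{EVE} expresses the mechanism and the rate of the transition through the committor.

Evans, Cameron and Tiwary \cite{ECT} compute the committor with the Mahalanobis diffusion map, {\tt mmap}, which builds on \cite{CL,SC}. The algorithm never evaluates $F$. All its information about $F$ comes from the density of the data. The authors point out that the data must therefore be drawn from the invariant density and must cover the transition region. For this reason they treat the C5--C7eq transition of alanine dipeptide rather than the rarer transition to C7ax.

At inverse temperature $\beta$, roughly one equilibrium sample in $e^{\beta\Delta}$ lands near the top of a barrier of height $\Delta$. A better algorithm might avoid this cost by extrapolating from lower energies. We ask how much it could save.

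\subsection{An overview}
The generator approximation in \cite{ECT} is proved at a fixed temperature. Later work gave sharp error estimates for target measure diffusion maps \cite{SEC} and extended {\tt mmap} to enhanced sampling data \cite{ECT2}. Both take the invariant density as an additional input. Umbrella sampling can have a cost that is algebraic in $\beta$ \cite{TVWD}, but it changes the sampling distribution.

It is well understood that an unsampled transition layer can hide the barrier height; see, for example, \cite[Appendix D.6]{XI}. On the other hand, sufficiently smooth functions can be extrapolated \cite{DT}. The closest statistical result is that of Daskalakis, Kontonis, Tzamos and Zampetakis \cite{DKTZ}. They recover a density from samples restricted to a fixed set, provided that the $k$th derivatives of its logarithm are at most $C^k$. In our problem the classes are much larger, and the observed region depends on the sample size and on the temperature. We know of no earlier determination of the resulting thresholds.

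Our tools have classical sources. Partial sums of $m_{k-1}/m_k$ govern Bang's estimates on propagation of smallness \cite{Bang,NSV}. We use Carleman's Laplace transform method, whose quantitative forms include \cite{Hirschman,MS,KW}. Nazarov, Sodin and Volberg \cite{NSV} remark that Hirschman's work probably yields the constant $2/\pi$ in Bang's theorem for regular sequences. We prove the two forms that we need. Comparing a two-point lower bound with an optimal recovery problem follows Le Cam and Donoho--Liu \cite{DL}.

\subsection{The goal and a summary of results}
Our goal is to find the number $n$ of equilibrium samples that the best algorithm needs to reach a fixed accuracy as $\beta\to\infty$. We work on a flat torus with known $M$ and one nondegenerate saddle between the two states. The free energy is $C^2$-close to a reference $F_0$, and $F-F_0$ obeys known derivative bounds.
\begin{itemize}
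\item For Denjoy--Carleman classes with $km_{k-1}/m_k\downarrow0$, we find $\beta^{-1}\log n$ up to $o(1)$, for both the rate and the committor (Theorem \ref{thm:DC}). Within this family, quasianalyticity is necessary for lowering the Arrhenius exponent, but it is not sufficient.
\item With $s\ge3$ bounded derivatives, the exponent cannot be lowered. The largest saving in $\log n$ is of order $\beta^{1-2/s}$ for the rate and $\beta^{1-1/(s-1)}$ for the committor. For the rate we find the exact constant (Theorem \ref{thm:Cs}).
\item For analytic classes with a unique nondegenerate global minimum, $\log n$ is an explicit multiple of $\log^2\beta$. The constant for the committor is half of that for the rate (Theorem \ref{thm:an}).
\end{itemize}
Section \ref{sec:back} sets up the problem, Section \ref{sec:res} states the theorems, and Section \ref{sec:ex} gives examples. Section \ref{sec:con} concludes. The proofs are in the appendices.

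\section{Background}\label{sec:back}
\subsection{Dynamics in collective variables}
Let $\T^d=\R^d/\mathbb Z^d$, and let $M$ be a fixed smooth symmetric positive definite matrix function on $\T^d$. The dynamics is
\begin{equation}\label{eq:sde}
dx_t=\left[-M\nabla F+\beta^{-1}\nabla\cdot M\right](x_t)\,dt+\sqrt{2\beta^{-1}}\,M^{1/2}(x_t)\,dw_t .
\end{equation}
Its invariant density is $\rho_F=Z_F^{-1}e^{-\beta F}$.

We vary $F$ and keep $M$ fixed. This is consistent with the molecular origin of \eqref{eq:sde}. If $\theta$ is the map to collective variables, adding $g\circ\theta$ to the atomic potential adds $g$ to the free energy, up to a constant. It does not change the conditional law given $\theta$, so it does not change $M$.

\subsection{Transition path theory}
Let $A,B\subset\T^d$ be disjoint closures of nonempty smooth open sets. The committor $q_F$ minimizes
\[
\mathcal E_F(u)=\beta^{-1}\int_{\T^d}\nabla u^\top M\nabla u\,\rho_F\,dx
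\]
over $u\in H^1$ with $u=0$ on $A$ and $u=1$ on $B$. The transition rate is $\nu_F=\mathcal E_F(q_F)$ \cite{EVE}. As in \cite{ECT}, we measure the committor error in the transition region. For this we use the probability measure
\[
d\sigma_F=(\beta\nu_F)^{-1}\,\nabla q_F^\top M\nabla q_F\,\rho_F\,dx ,
\]
which weights each isocommittor surface by the reactive flux through it. Fix $\eta\in(0,1/10]$. Estimates $\hat\nu$ and $\hat q$ are called \emph{accurate} if, respectively,
\[
|\log(\hat\nu/\nu_F)|\le\eta,\qquad \|\hat q-q_F\|_{L^2(\sigma_F)}\le\eta .
\]

\subsection{Estimators based on equilibrium data}
An estimator knows $\beta$, $A$, $B$, the whole function $M$, and a class $\F$ containing $F$. It receives $n$ independent samples from $\rho_F$. This includes {\tt mmap} with any bandwidth rule, any change of kernel or normalization, and any extension off the point cloud.

\begin{definition}
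Fix one of the two tasks and a reference $F_0\in\F$.
\begin{enumerate}
\item $N_F(\beta)$ samples \emph{suffice} if some estimator is accurate with probability tending to one as $\beta\to\infty$, uniformly over $F\in\F$ and $n\ge N_F(\beta)$.
\item $N(\beta)$ samples are \emph{too few} if the following holds along every sequence with $\beta\to\infty$ and $1\le n\le N(\beta)$. There are $F_+,F_-\in\F$, tending to $F_0$ in $C^2$, such that every estimator fails at one of them with probability at least $1/2-o(1)$. This must hold even if the estimator also sees an independent stationary trajectory of \eqref{eq:sde} of duration $n$.
\end{enumerate}
\end{definition}

\section{Theoretical results}\label{sec:res}
\begin{assumption}\label{ass}
The function $F_0\in C^3(\T^d)$ has a nondegenerate critical point $z_0$ of index one, and no other critical point on the same level. The set $\{F_0<F_0(z_0)\}$ has two components. One contains $A$, the other contains $B$, and $z_0$ lies on the boundary of both.
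\end{assumption}
These geometric properties are stable under $C^2$-small perturbations. We fix a closed $C^2$ ball $\U$ around $F_0$ on which they hold, with saddle $z_F$. We take $\U$ so small that all the saddles lie in a fixed ball on which all the Hessians are close to $\nabla^2F_0(z_0)$. Put
\[
\Delta_F=F(z_F)-\min F,\qquad H_F=\nabla^2F(z_F),\qquad \|D^kg\|=\sup_{|e|=1}\|\partial_e^kg\|_{L^\infty}.
\]
Let $-\lambda_F$ be the negative eigenvalue of $H_F$. Assumption \ref{ass} is in force throughout, and $L>0$ is fixed.

\subsection{The effective barrier}
Let $m_0=1,m_1,m_2,\ldots$ be positive numbers, and put $a_k=m_{k-1}/m_k$.
\begin{assumption}\label{ass2}
The sequence $\varepsilon_k=ka_k$ is nonincreasing and tends to zero.
\end{assumption}
This is the usual requirement that $m_k/k!$ be log-convex and that the class be strictly larger than the analytic one. Define
\begin{gather*}
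\F_m=\{F\in\U:\ \|D^k(F-F_0)\|\le Lm_k\ \text{for all }k\ge0\},\\
R(\beta)=\frac2\pi\sum_{\log\beta<k\le\beta}a_k,\qquad
E_F(\beta)=\min_{\dist(x,z_F)\le R(\beta)}F(x)-\min_{\T^d}F .
\end{gather*}

\begin{theorem}\label{thm:DC}
Let Assumption \ref{ass2} hold and let $\delta>0$. On $\F_m$, for both the rate and the committor,
\[
e^{\beta(E_F(\beta)+\delta)}\ \text{ samples suffice, and }\ e^{\beta(E_{F_0}(\beta)-\delta)}\ \text{ samples are too few.}
\]
\end{theorem}
The proof is in Appendix \ref{app:DC}. The limits of summation have a simple meaning. Below the energy level that the data reach, $F$ is known with error $e^{-c\beta}$. At the saddle it is needed with error $e^{-C\log\beta}$. The distance over which the first error can grow into the second is $R(\beta)+o(1)$.

By the Denjoy--Carleman theorem \cite[Section 1.3]{Hormander}, the class is quasianalytic exactly when $\sum a_k=\infty$. The next statement is therefore immediate.

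\begin{corollary}
Let Assumption \ref{ass2} hold and let $\delta>0$. If $R(\beta)\to0$, and in particular if the class is not quasianalytic, then $e^{\beta(\Delta_{F_0}-\delta)}$ samples are too few. If $R(\beta)\to\infty$, then $e^{\delta\beta}$ samples suffice.
\end{corollary}

\subsection{Finitely many derivatives}
For an integer $s\ge3$, let $\F^s$ consist of all $F\in\U$ with $F-F_0\in W^{s,\infty}$ and $\|D^s(F-F_0)\|\le L$. Put
\[
b_s=\frac1{s!}\Big(1+2\sum_{1\le j\le s/2}(-1)^j\cos^s\frac{j\pi}{s+1}\Big),\qquad
\kappa_F=\frac{\lambda_F}2\Big(\frac{\eta}{Lb_s}\Big)^{2/s}.
\]

\begin{theorem}\label{thm:Cs}
Let $\delta\in(0,1)$. For the rate on $\F^s$,
\begin{align*}
&\exp\big(\beta\Delta_F-(1-\delta)\kappa_F\,\beta^{1-2/s}\big)\quad\text{samples suffice, and}\\
&\exp\big(\beta\Delta_{F_0}-(1+\delta)\kappa_{F_0}\,\beta^{1-2/s}\big)\quad\text{samples are too few.}
\end{align*}
For the committor, there are $c,C>0$ such that $\exp(\beta\Delta_F-c\beta^{1-1/(s-1)})$ samples suffice and $\exp(\beta\Delta_{F_0}-C\beta^{1-1/(s-1)})$ samples are too few.
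\end{theorem}
The proof is in Appendix \ref{app:Cs}. Since $1-1/(s-1)>1-2/s$, there is a wide range of sample sizes in which the committor can be computed and the rate cannot.

\subsection{Analytic classes}
Fix $\tau>0$. Let $\F^\omega$ consist of all $F\in\U$ such that $F-F_0$ extends holomorphically to $\{x\in\mathbb C^d:|\operatorname{Im}x_j|<\tau\text{ for all }j\}$ with modulus at most $L$. For real $t$, put
\[
G(t)=\sum_{l\in\mathbb Z}\log\coth\frac{\pi|t-l|}{4\tau}\in(0,\infty].
\]

\begin{theorem}\label{thm:an}
Suppose that $F_0$ has a unique global minimizer and that it is nondegenerate. Take $\U$ small enough for this to hold uniformly on $\U$. Denote the minimizer of $F$ by $x_F$, and put $\Gamma_F=\min_jG\big((z_F-x_F)_j\big)$. Let $\vartheta=1$ for the rate and $\vartheta=1/2$ for the committor. Then on $\F^\omega$, for every $\delta\in(0,1)$,
\begin{align*}
&\exp\big((1+\delta)\,\vartheta\,\Gamma_F^{-1}\log^2\beta\big)\quad\text{samples suffice, and}\\
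&\exp\big((1-\delta)\,\vartheta\,\Gamma_{F_0}^{-1}\log^2\beta\big)\quad\text{samples are too few.}
\end{align*}
\end{theorem}
The proof is in Appendix \ref{app:an}. In all three lower bounds, the thresholds at the constructed $F_\pm$ agree with the threshold at $F_0$ to the order displayed.

\section{Examples}\label{sec:ex}
On $\T^2$, with any $M$, take
\[
F_0(x)=\big(\cos2\pi x_1-\tfrac12\big)^2+\sin^2\pi x_2 .
\]
Let $A$ and $B$ be small discs around the minima $(\mp1/6,0)$. The saddle is the origin, $\Delta_{F_0}=1/4$, and $\lambda_{F_0}=4\pi^2$. The effective barrier is $(\cos2\pi R(\beta)-\frac12)^2$ if $R(\beta)\le1/6$, and zero otherwise.

\subsection{Familiar smoothness classes}
For four bounded derivatives, $b_4=(8-3\sqrt5)/192$. The threshold for the rate is
\[
\log n=\beta/4-(2\pi^2+o(1))\sqrt{\eta\beta/(Lb_4)} .
\]
For the Gevrey classes $m_k=(k!)^\alpha$ with $\alpha>1$, we have $R(\beta)\to0$, so the exponent is still $1/4$. For Denjoy's class $a_k=1/(k\log(k+1))$, we have $R(\beta)\to\infty$, so the exponent is zero.

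\subsection{Every intermediate exponent occurs}
Let $p(t)=1$ on $[0,1]$ and $p(t)=t\,p(\log t)$ for $t>1$. Put $J(t)=\int_0^tdu/p(u)$. Differentiation shows that $J(t)-J(\log t)=1$ for $t\ge1$. In particular, $J(t)\to\infty$.

For $a>0$, the sequence $a_k=a/p(k)$ satisfies Assumption \ref{ass2}, and $R(\beta)\to2a/\pi$. For $0<a\le\pi/12$, the threshold is therefore
\[
\log n=\big((\cos4a-\tfrac12)^2+o(1)\big)\beta .
\]
This gives every exponent in $[0,1/4)$. Changing $a$ only multiplies $m_k$ by a geometric factor, so all these exponents occur within a single quasianalytic class.

Finally, let $a_k=1/(p(k)J(k))$. Then Assumption \ref{ass2} holds, $\sum a_k=\infty$, and $R(\beta)\le C/J(\log\beta)\to0$. In this class the free energy is determined by its values on any open set, yet the full Arrhenius exponent is necessary.

\section{Conclusion}\label{sec:con}
For a single saddle and any non-quasianalytic class considered here, the exponential cost of covering the transition region is a property of the input of {\tt mmap}. No change of the algorithm reduces its exponent. Additional input, such as the biased data and target density of \cite{ECT2}, is needed to remove it. Under stronger smoothness the cost can fall, and Theorems \ref{thm:DC} and \ref{thm:an} say by how much.

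Our estimator searches over the whole class, and we do not claim that {\tt mmap} or any efficient algorithm attains the thresholds. We have also not found the exact constant for the committor in Theorem \ref{thm:Cs}.

\appendix
\section{Reduction to an extrapolation problem}
Here $\F$ is any of the three classes. Each is bounded in $C^{2,1}$. Constants $c,C>0$ do not depend on $\beta$, $n$ or $F$. We prove uniform statements along arbitrary sequences $\beta\to\infty$, on which $F$ and $n$ may vary. By compactness we may assume that the free energies converge in $C^2$. For $F\in\U$ and $\beta\ge1$,
\begin{equation}\label{eq:rho}
e^{-\beta(F-\min F)}\le\rho_F\le C\beta^{d/2}e^{-\beta(F-\min F)} .
\end{equation}

Write $z=z_F$ and $H=H_F$. Let $-\mu$ be the negative eigenvalue of $M(z)H$. Let $v$ be its eigenvector with $v^\top Hv=-1$ that points into the component containing $B$, and put $\ell=-Hv$. Then $\ell\cdot v=1$ and $M(z)\ell=\mu v$. If $w=tv+w'$ with $\ell\cdot w'=0$, then
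\begin{equation}\label{eq:split}
w^\top Hw=-t^2+w'^\top Hw' ,
\end{equation}
and $H$ is positive definite on $\ell^\perp$. The matrix $H+2\ell\ell^\top$ is positive definite with determinant $|\det H|$. Let $\Phi$ be the standard normal distribution function.

The first lemma is the Eyring--Kramers formula \cite{BEGK,LMS}. We include a proof because we need it when $F$ varies with $\beta$.

\begin{lemma}\label{lem:EK}
Let $F\in\F$ tend to $F_\infty$ in $C^2$ as $\beta\to\infty$. Let $z=z_F$, and let $H,\mu,v,\ell$ belong to $F_\infty$. Then
\[
\nu_F=(1+o(1))\frac{\mu}{2\pi}\Big(\frac{2\pi}\beta\Big)^{d/2}|\det H|^{-1/2}\rho_F(z).
\]
In the variable $w=\sqrt\beta(x-z)$, the committor tends to $\Phi(\ell\cdot w)$ in $L^2_{\rm loc}$, and $\sigma_F$ tends in total variation to the centered Gaussian with covariance $(H+2\ell\ell^\top)^{-1}$.
\end{lemma}
\begin{proof}
Put $I(u)=\beta^{d/2}\mathcal E_F(u)/\rho_F(z)=\int\nabla_wu^\top M\nabla_wu\,e^{-\beta(F-F(z))}dw$, and
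\[
I_\infty=\mu\int_{\R^d}\Phi'(\ell\cdot w)^2e^{-w^\top Hw/2}dw=\frac\mu{2\pi}(2\pi)^{d/2}|\det H|^{-1/2}.
\]

{\bf Upper bound.} Let $z_\infty$ be the saddle of $F_\infty$. The closures of the two components of $\{F_\infty<F_\infty(z_\infty)\}$ meet only at $z_\infty$. Choose a smooth $\psi$ equal to $\ell\cdot(x-z_\infty)$ near $z_\infty$, negative on the rest of the first closure, and positive on the rest of the second. Then $F_\infty>F_\infty(z_\infty)$ on $\{\psi=0\}\setminus\{z_\infty\}$.

Let $\Theta$ be the distribution function of a standard normal variable conditioned to lie in $[-K,K]$. For large $\beta$, the function $u(x)=\Theta(\sqrt\beta\,\psi(x-z+z_\infty))$ satisfies the boundary conditions. On the support of $\nabla u$ we have $F\ge F(z)+c$ outside a small ball around $z$, and $\beta(F-F(z))\ge c|w|^2-C_K$ inside it. Dominated convergence, followed by $K\to\infty$, gives $\limsup I(q_F)\le I_\infty$.

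Hence $Q(w)=q_F(z+w/\sqrt\beta)$ is bounded in $H^1_{\rm loc}$. Along a subsequence it tends to some $Q_\infty$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$.

{\bf Limits at infinity.} Fix $r>0$, a large $K$ and a small $t_0$. Consider the path $z-tv$, $K/\sqrt\beta\le t\le t_0$. Continue it to the interior of $A$ by a translate of a fixed polygonal path, along which $F\le F(z)-c$. Shift the whole path by $u/\sqrt\beta$ with $|u|\le r$. On the shifted path, $\beta(F-F(z))\le\omega$, where $\omega=-\beta t^2/4$ on the first segment and $\omega=-c\beta$ on the rest. By Cauchy--Schwarz along the shifted path,
\[
Q(u-Kv)^2\le\int e^{\omega}\cdot\int|\nabla q_F|^2e^{-\beta(F-F(z))}.
\]
The first factor is at most $C\beta^{-1/2}e^{-K^2/4}+Ce^{-c\beta}$. A given point is within $r/\sqrt\beta$ of a part of the path of length at most $C_r\beta^{-1/2}$. So the integral of the second factor over $|u|\le r$ is at most $C_r\beta^{1/2}I(q_F)$. It follows that
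\[
\int_{|u|\le r}Q_\infty(u-Kv)^2du\le C_re^{-K^2/4}.
\]
The same holds for $1-Q_\infty(u+Kv)$. The limit has finite energy with weight $e^{-w^\top Hw/2}$. By \eqref{eq:split}, it has limits at both ends of almost every line parallel to $v$. By Fatou's lemma, these limits are $0$ and $1$.

{\bf Lower bound.} We have $\nabla Q_\infty^\top M(z_\infty)\nabla Q_\infty\ge\mu(\partial_vQ_\infty)^2$. On almost every line, Cauchy--Schwarz gives $\int(\partial_vQ_\infty)^2e^{t^2/2}dt\ge(2\pi)^{-1/2}$, with equality only for $Q_\infty=\Phi(t)$. Lower semicontinuity and the upper bound now give $I(q_F)\to I_\infty$ and $Q_\infty=\Phi(\ell\cdot w)$.

Finally, extend the fields $M^{1/2}\nabla Q\,e^{-\beta(F-F(z))/2}$ by zero outside the rescaled period cell. They converge weakly in $L^2(\R^d)$, and their norms converge to the norm of the limit. Hence they converge strongly, which proves the claim about $\sigma_F$.
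\end{proof}

For $F,F'\in\F$, put $g_{F,F'}=\beta^{-1}\log(\rho_F/\rho_{F'})$. This function differs from $F'-F$ by a constant of modulus at most $\|F'-F\|_\infty$.

\begin{lemma}\label{lem:stab}
Let $g=g_{F,F'}$ and $z=z_F$. Suppose that $\sqrt\beta\,\nabla g(z)$ is bounded and $\nabla^2g(z)\to0$. Then $z_{F'}=z-H_F^{-1}\nabla g(z)+o(\beta^{-1/2})$, and
\begin{align*}
\log(\nu_F/\nu_{F'})&=\beta g(z)+O(\beta|\nabla g(z)|^2)+o(1),\\
\|q_{F'}-q_F\|_{L^2(\sigma_F)}&\le C\sqrt\beta\,|\nabla g(z)|+o(1).
\end{align*}
\end{lemma}
\begin{proof}
Since $\nabla F'(z)=\nabla g(z)$, the choice of $\U$ gives $|z_{F'}-z|\le C|\nabla g(z)|$. Taylor expansion then gives the first claim, together with $H_{F'}-H_F\to0$ and $F'(z_{F'})-F'(z)=O(|\nabla g(z)|^2)$. Pass to a subsequence with $\sqrt\beta(z_{F'}-z)\to b$, and apply Lemma \ref{lem:EK} to $F$ and $F'$. The prefactors of the two rates agree in the limit. The two committors tend to $\Phi(\ell\cdot w)$ and $\Phi(\ell\cdot(w-b))$, which differ by at most $C|b|$.
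\end{proof}

{\bf The estimator.} Let $h\le1/\beta$ be the reciprocal of an integer. Divide $\T^d$ into cubes $S$ of side $h$. Let $N_S$ be the number of samples in $S$, and put $p_S(F)=\int_S\rho_F$. Define
\[
\mathcal C=\Big\{F'\in\F:\ \sum_S\big(\sqrt{N_S}-\sqrt{np_S(F')}\big)^2\le h^{-d-1}\Big\}.
\]
Output $\hat q=q_{F'}$ for some $F'\in\mathcal C$, and $\hat\nu=(\inf_{\mathcal C}\nu\cdot\sup_{\mathcal C}\nu)^{1/2}$. If $\mathcal C$ is empty, the output is arbitrary. Call a point $x$ \emph{visible} if $n\rho_F(x)\ge h^{-2d-3}$.

\begin{lemma}\label{lem:hist}
With probability at least $1-h$, the true $F$ belongs to $\mathcal C$. On this event, let $F'\in\mathcal C$, $g=g_{F,F'}$, and let $x$ be visible. For large $\beta$, the cube of $x$ contains a point $x'$ with $|g(x')|\le C(nh^{2d+1}\rho_F(x))^{-1/2}$. Consequently, $|g(x)|\le Ch$.
\end{lemma}
\begin{proof}
For the true $F$, each summand has expectation at most $\operatorname{Var}(N_S)/(np_S(F))\le1$. Markov's inequality gives the first claim. For $x\in S$ we have $p_S(F)\ge ch^d\rho_F(x)$, since $\beta h\le1$. The triangle inequality then gives
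\[
\big|\sqrt{p_S(F')/p_S(F)}-1\big|\le C(nh^{2d+1}\rho_F(x))^{-1/2}\le Ch .
\]
By the mean value theorem, $p_S(F')/p_S(F)=e^{-\beta g(x')}$ for some $x'\in S$. The last claim follows because $g$ is uniformly Lipschitz.
\end{proof}

In the proofs of the upper bounds we work on this event, and $g=g_{F,F'}$ with an arbitrary $F'\in\mathcal C$. The lower bounds use the next lemma, in which $v$ and $\ell$ belong to $F_0$. Put
\[
\D(g)=\beta^2\max_{|t|\le1}\int(g^2+|\nabla g|^2)\,\rho_{F_0+tg}\,dx .
\]

\begin{lemma}\label{lem:two}
Suppose that $F_\pm=F_0\pm g\in\F$, $\|g\|_{C^2}\to0$, $n\ge1$ and $n\D(g)\to0$. Then every estimator, even with the trajectory, fails at $F_+$ or at $F_-$ with probability at least $1/2-o(1)$:
\begin{enumerate}
\item[(a)] for the rate, if $\liminf\beta g(z_0)>\eta$ and $\sqrt\beta\,\nabla g(z_0)\to0$;
\item[(b)] for the committor, if $\nabla g(z_0)=\ell/\sqrt\beta$.
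\end{enumerate}
\end{lemma}
\begin{proof}
The sum of the two relative entropies between $\rho_{F_+}$ and $\rho_{F_-}$ equals
\[
2\beta^2\int_{-1}^1\operatorname{Var}_{\rho_{F_0+tg}}(g)\,dt\le4\D(g).
\]
By Girsanov's theorem, the trajectory contributes $n\beta\int\nabla g^\top M\nabla g\,\rho_{F_+}$ in addition to its initial point. The total relative entropy is thus at most $Cn\D(g)$. By Pinsker's inequality, the total variation distance between the two laws tends to zero. It remains to show that no output is accurate for both $F_+$ and $F_-$.

(a) We have $|\log(Z_{F_\pm}/Z_{F_0})|\le\D(g)^{1/2}\to0$. Lemma \ref{lem:stab} gives $\log(\nu_{F_-}/\nu_{F_+})=2\beta g(z_0)+o(1)$, which eventually exceeds $2\eta$.

(b) By Lemma \ref{lem:stab}, $\sqrt\beta(z_{F_\pm}-z_0)\to\pm v$. Lemma \ref{lem:EK} and \eqref{eq:split} give
\[
\int|q_{F_+}-q_{F_-}|^2\,d(\sigma_{F_+}\wedge\sigma_{F_-})\to\int_\R\big(\Phi(t+1)-\Phi(t-1)\big)^2\,\Phi'(|t|+1)\,dt .
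\]
The interval $|t|\le1$ contributes at least $2(\Phi(2)-\frac12)^2(\Phi(2)-\Phi(1))>0.06$. If one output were accurate for both, the left side would be at most $4\eta^2\le0.04$.
\end{proof}

\section{Proof of Theorem \ref{thm:DC}}\label{app:DC}
Put $T(r)=\sup_{k\ge0}r^k/m_k=\prod_{k\ge1}\max(1,a_kr)$. Since $m_k=k!/(\varepsilon_1\cdots\varepsilon_k)$, Assumption \ref{ass2} gives
\begin{equation}\label{eq:m}
\binom kjm_jm_{k-j}\le m_k,\qquad K^kk!\le C_Km_k\ \text{ for every }K>0,\qquad\log T(r)=o(r).
\end{equation}
We use the Poisson inequality for bounded holomorphic functions, outer functions, and the Paley--Wiener theorem in a half-plane; see \cite{Koosis}.

\begin{lemma}\label{lem:prop}
Fix $C_0,c_0,r,\gamma,D>0$. The following holds for large $\beta$. Let $f:\R\to\R$ satisfy $|f^{(k)}|\le C_0m_k$ for all $k$, and $|f|\le C_0e^{-c_0\beta}$ on $[0,r]$. Then $|f(t)|\le\beta^{-6}$ for $0\le t\le\min(R(\beta)-\gamma,D)$.
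\end{lemma}
\begin{proof}
Let $W(\zeta)=\int_0^\infty f(t)e^{-\zeta t}dt$. This function is bounded on $\operatorname{Re}\zeta\ge1$. Fix $\theta\in(0,1)$ and $\Lambda\ge c_0$, to be chosen below.

{\bf Step 1: the line $\operatorname{Re}\zeta=1$.} Let $\chi_k$ be the convolution of $1_{[0,\infty)}$ with $k$ uniform densities on $[0,r/k]$. It vanishes for $t\le0$, equals one for $t\ge r$, and satisfies $|\chi_k^{(j)}|\le(2k/r)^j$ for $j\le k$. By Leibniz's rule and \eqref{eq:m},
\[
|(\chi_kf)^{(k)}|\le C_0m_k\sum_{j\le k}\frac{(2k/r)^j}{m_j}\le2C_0m_kT(4k/r)\le C\theta^{-k}m_k .
\]
Split $f=(1-\chi_k)f+\chi_kf$, integrate the second part by parts $k$ times, and optimize over $k$. This gives
\[
|W(1+\ii\xi)|\le Ce^{-c_0\beta}+C/T(\theta|\xi|)\le Ce^{-\Omega(\xi)},
\]
where
\[
\Omega(\xi)=\sum_{\log\beta<k\le c_0\beta/\Lambda}\min\big(\Lambda,\log_+(\theta a_k|\xi|)\big).
\]
The last inequality holds because $\Omega\le c_0\beta$ and $\Omega(\xi)\le\log T(\theta|\xi|)$.

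{\bf Step 2: the line $\operatorname{Re}\zeta=1+y$.} Take $y=28\gamma^{-1}\log\beta$, and let $P_y(\xi)=y/(\pi(y^2+\xi^2))$. The function $\Omega$ is even and nondecreasing in $|\xi|$, so $P_y*\Omega$ is smallest at zero. The Poisson inequality gives
\[
|W(1+y+\ii\xi)|\le C\exp\big(-(P_y*\Omega)(0)\big)\qquad(\xi\in\R).
\]
The $k$th term of $\Omega$ vanishes for $|\xi|\le1/a_k$. Elsewhere, $P_y(\xi)\ge y/(\pi\xi^2(1+y^2a_k^2))$. Since
\[
\int_\R\min(\Lambda,\log_+(a|\xi|))\,\xi^{-2}d\xi=2a(1-e^{-\Lambda}),
\]
that term contributes at least $\frac2\pi y\theta a_k(1-e^{-\Lambda})/(1+y^2a_k^2)$.

For $k>\log\beta$ we have $ya_k\le28\varepsilon_k/\gamma\to0$ uniformly. Also, the sum of $a_k$ over $c_0\beta/\Lambda<k\le\beta$ tends to zero. Therefore
\[
(P_y*\Omega)(0)\ge y\,\theta(1-e^{-\Lambda})(1-o(1))\,(R(\beta)-o(1)).
\]
Choose $\theta$ close to one and $\Lambda$ large, depending only on $\gamma$, $D$ and $c_0$. For every $t$ in the stated range, the right side is then at least $y(t+\gamma/2)$.

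{\bf Step 3: inversion.} The Fourier transform of $f(u)e^{-(1+y)u}1_{u>0}$ is bounded by $Ce^{-yt}\beta^{-14}$. Pair this function with the triangular probability density on $[t,t+\beta^{-7}]$, whose Fourier transform has $L^1$ norm $C\beta^7$. By Parseval's identity and the mean value theorem, $|f(u)|\le C\beta^{-7}$ at some point of that interval. Since $f'$ is bounded, $|f(t)|\le C\beta^{-7}$.
\end{proof}

The next lemma shows that the distance $R(\beta)$ cannot be increased.

\begin{lemma}\label{lem:outer}
Fix $\gamma>0$, and let $\beta\to\infty$ with $R=R(\beta)$ bounded. There are real functions $f$ and points $t_0,t_1\in[0,R+2\gamma]$ such that:
\begin{enumerate}
\item[(i)] $\int|\hat f|\,d\xi\le C$, and $\int|\xi|^k|\hat f(\xi)|\,d\xi\le\beta^{o(1)}m_k$ uniformly in $k\ge0$;
\item[(ii)] $|f|+|f'|\le C$, $|f(t_0)|\ge c$ and $|f'(t_1)|\ge c$;
\item[(iii)] for every fixed $K$, eventually $|f|+|f'|\le e^{-K\beta}$ on $(-\infty,-\gamma]$.
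\end{enumerate}
\end{lemma}
\begin{proof}
For $a>0$ and $\operatorname{Re}\zeta>0$, define the outer function
\[
O_a(\zeta)=\exp\Big(-\frac1\pi\int_\R\frac{\zeta\,\log_+(a|\xi|)}{\zeta^2+\xi^2}\,d\xi\Big).
\]
It is bounded by one, and its boundary modulus is $1/\max(1,a|\xi|)$. For real $y>0$, the bound $y^2+\xi^2\ge\xi^2$ gives $O_a(y)\ge e^{-2ay/\pi}$. Put
\[
\tilde a_k=\min(a_k,\gamma/\log\beta),\qquad W(\zeta)=(1+\zeta)^{-4}\prod_{1\le k\le\beta}O_{\tilde a_k}(\zeta).
\]
Then $W(y)\ge(1+y)^{-4}e^{-(R+\gamma)y}$. By the Paley--Wiener theorem, $W$ is the Laplace transform of a real function $f_*$ that vanishes on $(-\infty,0]$. Since $|W(\ii\xi)|\le(1+\xi^2)^{-2}$, we have $\|f_*\|_{C^2(\R)}\le C$.

For $j=0,1$, the Laplace transform of $f_*^{(j)}$ at $y$ is $y^jW(y)$. The half-line $t>R+2\gamma$ contributes at most $Ce^{-(R+2\gamma)y}/y$ to it. This is less than half of the total for a large fixed $y=y(\gamma)$. Hence $|f_*^{(j)}(t_j)|\ge c$ for some $t_j\in[0,R+2\gamma]$.

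Let $\varepsilon=\varepsilon_{\lfloor\beta\rfloor}$, and let $f$ be the convolution of $f_*$ with the centered Gaussian density of variance $2\varepsilon^2/\beta$. Then $\|f-f_*\|_{C^1}\to0$, which gives (ii). For $t\le-\gamma$ we have $|f|+|f'|\le Ce^{-\gamma^2\beta/(4\varepsilon^2)}$. This gives (iii), since $\varepsilon\to0$.

Finally, $\log_+x\le x^2/2$ implies $\prod_{k>\beta}\max(1,a_k|\xi|)\le e^{\varepsilon^2\xi^2/\beta}$. The Gaussian multiplier cancels this factor. Therefore
\[
(1+\xi^2)^2\,|\hat f(\xi)|\,T(|\xi|)\le\prod_{k\le\beta}\frac{a_k}{\tilde a_k}\le T(\gamma^{-1}\log\beta)=\beta^{o(1)} .
\]
Together with $|\xi|^k\le m_kT(|\xi|)$ and $|\hat f|\le(1+\xi^2)^{-2}$, this gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DC}]
{\bf Sufficiency.} Take $c_0=\delta/(4d+6)$ and $h=1/\lfloor e^{c_0\beta}\rfloor$. Let $x_*$ attain the minimum in $E_F(\beta)$. Lift it to $\R^d$ so that $|x_*-z_F|\le\min(R(\beta),\sqrt d)$. By \eqref{eq:rho}, a ball of fixed radius $r_0=c\delta$ around $x_*$ is visible. On this ball, $|g|\le Ce^{-c_0\beta}$ by Lemma \ref{lem:hist}. Also, $\|D^kg\|\le4Lm_k$ for all $k$.

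Let $|x-z_F|\le r_0/4$, and suppose that $x$ is outside this ball. Let $e$ be the unit vector from $x_*$ to $x$. Apply Lemma \ref{lem:prop} to $f(t)=g(x_*+(t+r_0/2)e)$, with $r=r_0/2$, $\gamma=r_0/4$ and $D=\sqrt d$. It gives $|g(x)|\le\beta^{-6}$.

Thus $|g|\le\beta^{-6}$ on the ball of radius $r_0/4$ around $z_F$. Interpolation with the bound on $D^3g$ gives $\nabla g(z_F)=O(\beta^{-4})$ and $\nabla^2g(z_F)=O(\beta^{-2})$. By Lemma \ref{lem:stab}, the errors of both $\hat\nu$ and $\hat q$ tend to zero.

{\bf Necessity.} We may assume that $R=R(\beta)\le\sqrt d$. Otherwise $E_{F_0}(\beta)=0$ and there is no admissible $n$. Fix a small $\gamma>0$, and take $f,t_0,t_1$ from Lemma \ref{lem:outer}. There is a real trigonometric polynomial $\varphi$ with
\[
\varphi(z_0)=0,\qquad\nabla\varphi(z_0)=c_1\ell,\qquad\max|\nabla\varphi|<1,\qquad\varphi\ge\dist(\cdot,z_0)-\gamma,
\]
where $c_1>0$. To obtain it, convolve $(1-\gamma')\dist(\cdot,z_0)$ with a Fej\'er kernel of high order, for a small $\gamma'>0$. The gradient at $z_0$ vanishes by symmetry. Subtract the value at $z_0$, and add $\frac{c_1}{2\pi}\sum_j\ell_j\sin2\pi(x-z_0)_j$ with a small $c_1$.

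There are $\theta<1$ and $r_1>0$ such that $|\varphi(x+\zeta e)-\varphi(x)|\le\theta|\zeta|$ for real $x$, real unit $e$ and complex $|\zeta|\le r_1$. For $k\ge1$, Cauchy's estimate on the circle of radius $\min(r_1,k/|\xi|)$ gives
\[
|\partial_e^ke^{-\ii\xi\varphi}|\le k!\,e^{\theta k}\max\big(r_1^{-k},(|\xi|/k)^k\big)\le C(m_k+|\xi|^k).
\]
Here we used \eqref{eq:m} and Stirling's formula. By Fourier inversion and (i), the functions $\Psi_j=f(t_j-\varphi)$ satisfy $\|D^k\Psi_j\|\le\beta^{o(1)}m_k$ for all $k$. Put
\[
g=\frac{2\eta\,\Psi_0}{\beta f(t_0)}\quad\text{for the rate},\qquad
g=-\frac{\Psi_1}{c_1\sqrt\beta\,f'(t_1)}\quad\text{for the committor}.
\]
Then $\|D^kg\|\le\beta^{-1/2+o(1)}m_k$, so $F_0\pm g\in\F_m$ for large $\beta$. Conditions (a) and (b) of Lemma \ref{lem:two} hold in the respective cases.

Where $\dist(x,z_0)\ge R+4\gamma$, we have $t_j-\varphi(x)\le-\gamma$, so (iii) applies. Elsewhere, $F_0-\min F_0\ge E_{F_0}(\beta)-C\gamma$, with $C$ depending only on $F_0$. By \eqref{eq:rho},
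\[
\D(g)\le\exp\big(-\beta(E_{F_0}(\beta)-C\gamma-o(1))\big).
\]
Choose $\gamma$ with $C\gamma<\delta$. Then $n\D(g)\to0$, and Lemma \ref{lem:two} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:Cs}}\label{app:Cs}
The extremal function is the classical perfect B-spline \cite{Schoenberg}. We recall the argument.

\begin{lemma}\label{lem:spline}
Among real $f\in W^{s,\infty}(\R)$ supported in $[-1,1]$ with $|f^{(s)}|\le1$, the largest value of $|f(0)|$ is $b_s$, and $b_s>0$.
\end{lemma}
\begin{proof}
Define $\omega(-\cos\theta)=\operatorname{sign}\sin((s+1)\theta)$ for $0<\theta<\pi$, and set $\omega=0$ outside $(-1,1)$. The sine series of this sign function contains only frequencies at least $s+1$. Hence $\omega$ is orthogonal to all polynomials of degree less than $s$. Its $s$-fold primitive $P$ from $-1$ is therefore supported in $[-1,1]$. Direct integration gives $P(0)=b_s$.

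Let $f$ be admissible and $|\alpha|<1$. The function $P-\alpha f$ is positive just to the right of $-1$. Its $(s-1)$st derivative is strictly monotone on each of the $s+1$ intervals on which $\omega$ is constant. So this derivative has at most $s+1$ zeros in $[-1,1]$. All derivatives of order less than $s$ vanish at $\pm1$. If $P-\alpha f$ had an interior zero, Rolle's theorem would give $s+2$ zeros of the $(s-1)$st derivative. Hence $P(0)>\alpha f(0)$ for all $|\alpha|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Cs}]
{\bf Sufficiency for the rate.} Take $h=\lceil\beta\rceil^{-2}$. Let $e$ be a unit eigenvector of $H_F$ for $-\lambda_F$, and write $z=z_F$. There is $c_\delta>0$ such that, for small $r$,
\begin{equation}\label{eq:drop}
F(z)-F(z+rw)\ge(1-\delta/4)\lambda_Fr^2/2\qquad\text{if }|w-e|\le c_\delta\text{ or }|w+e|\le c_\delta .
\end{equation}
Define $r$ by $\lambda_Fr^2/2=(1-\delta/2)\kappa_F\beta^{-2/s}$. Equivalently, $Lb_sr^s=(1-\delta/2)^{s/2}\eta/\beta$. By \eqref{eq:rho}, the points in \eqref{eq:drop} satisfy $\log(n\rho_F)\ge\frac\delta4\kappa_F\beta^{1-2/s}$. So they are visible, and $|g|\le Ch=o(r^s)$ there.

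The function $\tilde g(w)=r^{-s}g(z+rw)$ satisfies $\|D^s\tilde g\|\le2L$ and tends to zero on the two balls. Its Taylor polynomial of degree $s-1$ at $e$ is bounded on one of them, so it has bounded coefficients. Hence $\tilde g$ is bounded in $C^{s-1,1}$ on compact sets. In particular,
\begin{equation}\label{eq:der}
|\nabla g(z)|\le Cr^{s-1},\qquad|\nabla^2g(z)|\le Cr^{s-2}.
\end{equation}
Since $s\ge3$, Lemma \ref{lem:stab} gives $\log(\nu_F/\nu_{F'})=\beta g(z)+o(1)$.

For $F',F''\in\mathcal C$, put $u=g_{F,F''}-g_{F,F'}$. This also satisfies $\|D^su\|\le2L$ and is $o(r^s)$ at the same points. Any subsequential limit of $t\mapsto r^{-s}u(z+rte)$ vanishes near $t=\pm1$. Restrict it to $[-1,1]$, extend it by zero, and apply Lemma \ref{lem:spline}. We obtain
\[
|\log(\nu_{F'}/\nu_{F''})|\le2Lb_s\beta r^s+o(1)=2(1-\delta/2)^{s/2}\eta+o(1).
\]
Since $F\in\mathcal C$, the geometric midpoint $\hat\nu$ is accurate.

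{\bf Sufficiency for the committor.} Use \eqref{eq:drop} with $\delta=1/2$ and $r=c_0\beta^{-1/(2s-2)}$. If $\log n\ge\beta\Delta_F-\beta\lambda_Fr^2/4$, the two balls are visible. Again $h=o(r^s)$, so \eqref{eq:der} holds for large $\beta$, with $C$ independent of $c_0$. By Lemma \ref{lem:stab}, the error is at most $Cc_0^{s-1}+o(1)$. Choose $c_0$ small.

{\bf Necessity for the rate.} Define $r$ by $\lambda_{F_0}r^2/2=(1+\delta/2)\kappa_{F_0}\beta^{-2/s}$. Use orthonormal coordinates $(x_1,x')$ centered at $z_0$, with $x_1$ along the negative eigendirection of $H_{F_0}$. Let $\chi$ be a smooth compactly supported function with $0\le\chi\le1$ and $\chi(0)=1$. With the spline $P$ above, put
\[
g=(1-\gamma)Lr^sP(x_1/r)\,\chi\big(x'/(Kr)\big).
\]
Choose $\gamma>0$ so that $\beta g(z_0)=(1-\gamma)(1+\delta/2)^{s/2}\eta>\eta$. Then choose $K$ so that $\|D^sg\|\le(1-\gamma)L(1+C/K)\le L$.

We have $\|g\|_{C^2}\to0$ and $\nabla g(z_0)=O(r^{s-1})=o(\beta^{-1/2})$. On the support of $g$, $F_0\ge F_0(z_0)-(1+o(1))\lambda_{F_0}r^2/2$, and $g=O(1/\beta)$. By \eqref{eq:rho},
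\[
\log\D(g)\le-\beta\Delta_{F_0}+(1+\delta/2+o(1))\kappa_{F_0}\beta^{1-2/s}.
\]
Lemma \ref{lem:two}(a) applies.

{\bf Necessity for the committor.} Let $\chi$ now be smooth, supported in the unit ball of $\R^d$, with $\chi(0)=0$ and $\nabla\chi(0)=\ell$. Put
\[
g=\beta^{-1/2}r\,\chi((x-z_0)/r),\qquad r=C_0\beta^{-1/(2s-2)}.
\]
For large fixed $C_0$, we have $\|D^sg\|\le L$. Also $\|g\|_{C^2}\to0$ and $g=o(r^2)$. By \eqref{eq:rho}, $\log\D(g)\le-\beta\Delta_{F_0}+C\beta r^2$. Lemma \ref{lem:two}(b) applies.
\end{proof}

\section{Proof of Theorem \ref{thm:an}}\label{app:an}
The numbers $\Gamma_F$, $F\in\U$, lie between two positive constants. Put
\[
\mathsf B(t)=\prod_{l\in\mathbb Z}\tanh^2\frac{\pi(t-l)}{4\tau}.
\]
This function is holomorphic and $1$-periodic on $|\operatorname{Im}t|<\tau$. It is bounded by one and has modulus one on the boundary. Its only zeros are double zeros at the integers, and $\mathsf B=e^{-2G}$ on $\R$. Thus $\frac12\log|\mathsf B|$ is the Green function of the annulus $\{|\operatorname{Im}t|<\tau\}/\mathbb Z$ with pole at zero.

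The pluricomplex Green function of a domain is the supremum of the negative plurisubharmonic functions that are at most $\log|x-a|+O(1)$ near the pole $a$. For a product of domains, it is the maximum of the Green functions of the factors \cite{Edigarian}. Let $u$ be a bounded periodic holomorphic function on the product of strips, vanishing to order $k$ at a real point $a$. Applying the product property to $k^{-1}\log(|u|/\|u\|_\infty)$ gives
\begin{equation}\label{eq:schwarz}
|u(x)|\le\|u\|_\infty\max_j|\mathsf B(x_j-a_j)|^{k/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:an}]
{\bf Sufficiency.} Take $h=\lceil\beta\rceil^{-2}$, and put
\[
k=\big\lceil(1+\delta/3)\vartheta\Gamma_F^{-1}\log\beta\big\rceil,\qquad
k'=\big\lceil(1+2\delta/3)\vartheta\Gamma_F^{-1}\log\beta\big\rceil .
\]
Near $x_F$, use the coordinates $y_j=\sin2\pi(x-x_F)_j$. Write $g=\sum_\alpha c_\alpha y^\alpha$, where $|c_\alpha|\le C^{|\alpha|+1}$ by Cauchy's estimates. On the cube $|y|_\infty\le\beta^{-1/2}$ we have $\rho_F\ge c$, so the cube is visible. By Lemma \ref{lem:hist},
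\[
|g|\le\beta^Cn^{-1/2}\le\beta^{-k'/2}
\]
on a $C\beta^{-2}$-net of the cube.

Let $P=\sum_{|\alpha|<k'}c_\alpha y^\alpha$. On the cube, $|g-P|\le C^{k'}\beta^{-k'/2}$. Markov's inequality for polynomials gives $|\nabla P|\le Ck'^2\sqrt\beta\,\max|P|$ there. So the maximum of $|P|$ on the cube is at most twice its maximum on the net, and hence at most $C^{k'}\beta^{-k'/2}$.

A polynomial of degree less than $k'$ that is bounded by one on $[-1,1]^d$ has coefficients at most $C^{k'}$. Rescaling gives $|c_\alpha|\le C^{k'}\beta^{(|\alpha|-k')/2}$. The functions $y_j$ are bounded on the product of strips. Therefore the trigonometric polynomial $P_k=\sum_{|\alpha|<k}c_\alpha y^\alpha$ is bounded there by
\[
C^{k'}\beta^{-(k'-k)/2}\le e^{-c\log^2\beta}.
\]

Apply \eqref{eq:schwarz} to $g-P_k$ with $a=x_F$. On the polydisc of radius $1/k$ around $z_F$, we have $\max_j|\mathsf B(x_j-a_j)|\le e^{-2\Gamma_F}(1+C/k)$. Hence $|g|\le C\beta^{-(1+\delta/3)\vartheta}$ on this polydisc. By Cauchy's estimates, $g$, $\nabla g$ and $\nabla^2g$ are $o(\beta^{-\vartheta})$ at $z_F$. Lemma \ref{lem:stab} gives the claim for both tasks.

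{\bf Necessity.} Write $a=x_{F_0}$ and $\Gamma=\Gamma_{F_0}$, and let $j$ attain the minimum that defines $\Gamma$. Put
\[
k=\Big\lfloor\frac{(1-\delta/2)\vartheta\log\beta}{2\Gamma}\Big\rfloor,\qquad
g(x)=\beta^{-\vartheta}\psi(x)\big(e^{2\Gamma}\mathsf B(x_j-a_j)\big)^k .
\]
For the rate, take $\psi=2\eta$. For the committor, take a fixed real trigonometric polynomial $\psi$ with $\psi(z_0)=0$ and $\nabla\psi(z_0)=\ell$. The last factor of $g$ equals one at $z_0$, and its gradient there is $O(k)$. So conditions (a) and (b) of Lemma \ref{lem:two} hold in the respective cases. On the product of strips, $|g|\le C\beta^{-\delta\vartheta/2}$. Hence $\|g\|_{C^2}\to0$ and $F_0\pm g\in\F^\omega$ for large $\beta$.

On $\T^d$ we have $|g|+|\nabla g|\le(C\dist(x,a))^{2k-1}$. Since $g$ and $\nabla g$ vanish at $a$ and $\|g\|_{C^2}\to0$, we also have $\rho_{F_0+tg}\le C\beta^{d/2}e^{-c\beta\dist(x,a)^2}$ for $|t|\le1$. Gaussian moments give
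\[
\D(g)\le\beta^2(Ck/\beta)^{2k-1}=\exp\big(-(1-\delta/2-o(1))\,\vartheta\,\Gamma^{-1}\log^2\beta\big).
\]
Thus $n\D(g)\to0$, and Lemma \ref{lem:two} completes the proof.
\end{proof}

\end{document}
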